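# The Threshold for Ultra High Dimensional Variable Selection with Arbitrarily Endogenous Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a sparse linear regression with exogenous important covariates, the other candidates may depend on the error in any way. Without external instruments, GMM selection has rested on the assumption that every wrong model violates its over-identifying restrictions by a fixed margin. We determine when selection is possible without that assumption. The copula of the data is chosen adversarially, and only the marginal distributions of the unimportant covariates are drawn at random. Let $r(p)$ be the radius of the smallest Wasserstein ball that contains a random marginal with probability $1/p$. Under boundedness and eigenvalue conditions, and for every law of the marginals, the weakest signal that permits the oracle property is $\sqrt{(\log p)/n}\,/\,r(p)$, up to constants and to replacing $p$ by $p^{1\pm\delta}$ inside $r$. Consequently $p=\exp(n^a)$ is feasible under a suitable law when $a<1/3$, and under no law when $a>1/3$. Focused GMM with $K$ over-identifying restrictions per covariate breaks down much earlier, at about $p=n^{K/2}$. For Hölder perturbations of the marginals and bounded sparsity, a procedure whose instruments are powers of the ranks attains the optimal order. It needs neither the law of the marginals nor any condition on the dependence of the unimportant covariates.

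**Keywords:** Incidental endogeneity, Oracle property, Over-identification, Focused GMM, Rank instruments, Smoothed analysis

**JEL Classification Numbers:** C52, C30, C14

## 1 Introduction

Data sets in economics, finance and genomics often offer far more candidate regressors than observations. The usual working model is $y=\mathbf x^T\beta_0+\epsilon$, where $\beta_0\in\mathbb R^p$ has a small support $S$. Suppose that all the covariates are exogenous and not too collinear. Then $S$ can be recovered once the smallest nonzero coefficient $d$ is of order $\sqrt{(\log p)/n}$ (Wainwright (2009)). This allows $p=\exp(n^a)$ for every $a<1$.

Fan and Liao (2011, 2014) pointed out that a huge pool of candidates is unlikely to be exogenous throughout. An oracle who knows $S$ needs only

$$y=\mathbf x_S^T\beta_{0S}+\epsilon,\qquad E(\epsilon\mid\mathbf x_S)=0, \tag{1.1}$$

and they asked for a procedure that matches this oracle however the other covariates are related to $\epsilon$. Their focused GMM tests each candidate model against instruments built from its own covariates, such as $x_j$ and $x_j^2$.

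They proved that one local minimizer of this criterion has the oracle property. To single it out, one needs the population criterion to stay away from zero on all wrong models, as in display (3.8) of the 2014 paper. This is assumed, on the ground that a system with more equations than unknowns generally has no solution. The following examples show that some appeal to genericity is unavoidable, and indicate where it can come from.

**Example 1.1** (Twin covariates)**.** Given $(y,\mathbf x_S)$, draw $\tilde{\mathbf x}_S$ from the conditional law of $\mathbf x_S$ given $y$, and add it to the pool. The law of the data does not change when $\mathbf x_S$ and $\tilde{\mathbf x}_S$ are exchanged. Hence no procedure works for all distributions that satisfy (1.1).

**Example 1.2** (Recording scales)**.** A microarray probe reports an increasing, probe-specific distortion of the abundance of a transcript. A credit score or a survey index reports an increasing transformation of an underlying characteristic. For an unimportant covariate, a change of this transformation alters its marginal distribution but affects neither $y$ nor any rank. A generic change of this kind destroys the symmetry in Example 1.1.

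Does over-identification really hold in general, and how many candidates can it sustain? We answer both questions in the model suggested by Example 1.2. An adversary chooses the whole dependence structure. The marginal distributions of the unimportant covariates are then drawn independently, for instance as slight perturbations of marginals that the adversary also chose. We obtain four results.

1. If the random marginals are not confined to a finite dimensional space, $S$ is identified almost surely, for every dependence structure (Theorem 2.1).
2. For every law of the marginals, the price of endogeneity is a factor $1/r(p)$ in the signal strength, with $r$ as in the abstract. This is our main result (Theorems 2.2 and 4.1, Corollary 4.1).
3. The factor is never smaller than a multiple of $\log p$, so $nd^2\gtrsim(\log p)^3$ is always necessary. For perturbations of smoothness $\alpha>1$, the requirement is exactly $nd^2\gtrsim(\log p)^{2\alpha+1}$. With bounded sparsity, a simple rank procedure meets it without knowing $\alpha$ (Theorem 3.1).
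4. A fixed number of instruments per covariate cannot sustain ultra high dimension. With $x_j$ and $x_j^2$, the global minimizer of focused GMM can be inconsistent when $p$ is only of order $\sqrt n\log n$ (Theorem 3.2).

Later work has drawn identification from other sources. Regularized GMM uses valid external instruments (Belloni et al. (2018)). Invariance methods use several environments (Peters, Bühlmann and Meinshausen (2016), Fan et al. (2024)), and Gu et al. (2025) study their computational limits. With one environment, Wang and Drton (2020) and Schultheiss, Bühlmann and Yuan (2022) exploit non-Gaussian linear structural models. Park and Gupta (2012) and Breitung, Mayer and Wied (2023) use the shape of a marginal distribution, through ranks, to correct for an endogenous regressor. They specify the form of its dependence on the error. Dong et al. (2026) restrict the conditional mean of the error to a subspace. These corrections allow important regressors to be endogenous, which we do not. We know of no earlier result that derives a selection margin in (1.1) under unrestricted dependence, or that gives a matching lower bound.

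Several ideas are borrowed. Randomly perturbing a worst case input is the smoothed analysis of Spielman and Teng (2004). Generic identification through nonlinearity appears in Hoyer et al. (2009) and Zhang and Hyvärinen (2009). Janzing et al. (2012) postulate that a marginal distribution and a mechanism are chosen independently. Uhler et al. (2013) showed, for the faithfulness assumption, that a generic condition can be nearly violated with high probability. Choosing the largest model that passes a test follows Andrews (1999). Our rank test is of the type studied by Baraud, Huet and Laurent (2003) and Shah and Bühlmann (2018).

The paper proceeds as follows. Section 2 introduces the model, proves identification and gives a necessary condition for selection. Section 3 studies rank instruments and shows that a fixed set of instruments fails. Section 4 attains the necessary condition for an arbitrary law of the marginals. Section 5 concludes, and the proofs are in the appendices.

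Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are Euclidean for vectors and refer to $L^2[0,1]$ for functions. For $v\in\mathbb R^n$ we put $\|v\|_n=\|v\|/\sqrt n$. The symbols $\mathbf y,\boldsymbol\epsilon,\mathbf X_j,\mathbf U_j$ denote columns of $n$ observations, on which functions act coordinatewise. The $j$th unit vector is $e_j$, and $N=\{1,\dots,p\}\setminus S$.

## 2 Endogeneity with Generic Scales

### 2.1 Designs and scales

Write each unimportant covariate as $x_j=q_j(U_j)$, where $U_j$ is uniform on $[0,1]$ and $q_j$ is strictly increasing. We call the quantile function $q_j$ the *scale* of $x_j$. A *design* consists of $\beta_0$ and a joint law of $(y,\mathbf x_S,U_N)$ satisfying (1.1). All the endogeneity resides in the design.

The design is fixed first. The scales $q_j\sim\Pi_j$, $j\in N$, are then drawn once, independently of each other. Independently of the scales, the design generates an i.i.d. *latent sample* $(y_i,X_{iS},U_{iN})_{i\le n}$. We observe $y_i$, $X_{iS}$ and $X_{ij}=q_j(U_{ij})$ for $j\in N$, without knowing $S$. Probabilities refer to both the scales and the sample. The design and the laws $\Pi_j$ may vary with $n$.

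Fix constants $\sigma,M>0$, $L\ge4$ and $0<\kappa\le3/4$, and let $s\le p/2$. Except in Theorem 2.1, the scales belong to

$$\mathcal Q=\Big\{q:[0,1]\to\mathbb R\ \text{strictly increasing and $L$-Lipschitz},\ \textstyle\int q=0,\ \int q^2=1\Big\}.$$

For $q,q'\in\mathcal Q$ we have $|q|\le L/2$. Chebyshev's association inequality gives $\langle q,q'\rangle\ge0$, and hence $\|q-q'\|\le\sqrt2$. Note that $\|q-q'\|$ is the 2-Wasserstein distance between the two marginal distributions. Define

$$Q(\eta)=\max_j\sup_{c\in\mathcal Q}\Pi_j\{q:\|q-c\|\le\eta\},\qquad r(t)=\inf\{\eta\ge 0:Q(\eta)\ge1/t\}. \tag{2.1}$$

**Assumption 2.1.**
*(i) $1\le|S|\le s$, $\min_{j\in S}|\beta_{0j}|\ge d$ and $\|\beta_0\|\le M$.*
*(ii) $|x_j|\le L$ for $j\in S$, and $\lambda_{\min}(E\mathbf x_S\mathbf x_S^T)\ge\kappa$.*
*(iii) $E(e^{t\epsilon}\mid\mathbf x_S)\le e^{\sigma^2t^2/2}$ for all real $t$.*

Let $\mathcal D$ be the class of designs satisfying Assumption 2.1. This assumption concerns only what the oracle sees, and leaves the dependence of $U_N$ unrestricted. Let $\mathcal D_0\subset\mathcal D$ consist of the designs that also satisfy the next condition.

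**Assumption 2.2.** *For all $T$ with $|T|\le s$, all vectors $\gamma$, and all $f_j\in L^2[0,1]$ with mean zero,*

$$E\Big(\mathbf x_{T\cap S}^T\gamma+\sum_{j\in T\setminus S}f_j(U_j)\Big)^2\ge\kappa\Big(\|\gamma\|^2+\sum_{j\in T\setminus S}\|f_j\|^2\Big).$$

This is the sparse eigenvalue condition familiar from additive models, and it does not involve $\epsilon$. It holds for standardized covariates with a Gaussian copula whose correlation matrix has eigenvalues at least $\kappa$ (Guo and Zhang (2022)).

We say that a selector $\hat S$ has the *oracle property over a class* of designs if $P(\hat S=S)\to1$ uniformly over that class. Least squares on $\hat S$ then coincides with the oracle estimator with probability approaching one, and inherits its rate and its limit distribution.

We compute $Q$ in two cases. We use the fact that an $\alpha$-Hölder ball on $[0,1]$ can be covered by $\exp(C\eta^{-1/\alpha})$ uniform balls of radius $\eta\le 1$, the Lipschitz case being $\alpha=1$ (Kolmogorov and Tikhomirov (1961)).

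**Example 2.1** (Parametric scales)**.** Let $q_j$ be the standardized version of $u+\sum_{k=1}^K\theta_ku^{k+1}$, with $\theta$ uniform on a small cube around zero. The map $\theta\mapsto q_j$ is bi-Lipschitz. Hence $Q(\eta)\asymp\eta^K$ and $r(t)\asymp t^{-1/K}$.

**Example 2.2** (Hölder perturbations)**.** Let $\alpha>1$ be a non-integer. Take any baselines $q_j^0\in\mathcal Q$ in a fixed $\alpha$-Hölder ball, with derivatives taking values in a fixed compact subset of $(0,L)$. Let $\phi_{mk}$ be those members of a sufficiently smooth, compactly supported orthonormal wavelet basis whose supports lie in $[0,1]$. For a small fixed $\rho>0$ and independent $\theta_{jmk}$ uniform on $[-1,1]$, put

$$\xi_j=\rho\sum_{m,k}2^{-m(\alpha+1/2)}\theta_{jmk}\phi_{mk},\qquad q_j=\frac{q_j^0+\xi_j}{\|q_j^0+\xi_j\|}.$$

These scales lie in $\mathcal Q$ and in one Hölder ball, so $Q(\eta)\ge\exp(-C\eta^{-1/\alpha})$.

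Conversely, suppose $\|q_j-c\|\le\eta$. Discretizing the denominator places $\xi_j$ in one of $O(1/\eta)$ fixed balls of radius $3\eta$. The $D\asymp2^m$ coefficients of level $m$ are uniform on a cube with side $2\rho\,2^{-m(\alpha+1/2)}$. A ball of radius $3\eta$ in $\mathbb R^D$ has volume at most $(C\eta/\sqrt D)^D$. Each of the balls therefore has probability at most $(C'\eta2^{m\alpha})^D$. Taking $2^m$ to be a small multiple of $\eta^{-1/\alpha}$ gives, for small $\eta$ and large $t$,

$$-\log Q(\eta)\asymp\eta^{-1/\alpha},\qquad r(t)\asymp(\log t)^{-\alpha}. \tag{2.2}$$

### 2.2 Identification

Our first result needs none of the regularity conditions above. The scales may be any strictly increasing functions in $L^2[0,1]$. We may also replace (1.1) by $E[g(y,\mathbf x^T\beta_0)\mid\mathbf x_S]=0$, where $g$ is strictly monotone in its second argument. This covers the linear, logit and probit models.

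**Theorem 2.1** (Identification)**.** *Suppose each $\Pi_j$ gives probability zero to every finite dimensional subspace of $L^2[0,1]$. For every design, almost surely, any $\beta$ whose support $T$ satisfies*

$$E[g(y,\mathbf x^T\beta)\mid\mathbf x_T]=0$$

*has $T\subset S$. Thus $S$ is the unique largest support for which the conditional moment restriction holds.*

The hypothesis holds in Example 2.2. Indeed, $Q(\eta)$ there decays faster than any power of $\eta$, while a finite dimensional sphere has polynomial covering numbers.

### 2.3 Necessary condition

Although no wrong model satisfies the restriction exactly, one of many may come close. The next theorem quantifies this. Our negative results concern signals that do not dominate the noise:

$$d\le\min\{\sigma/(2L),\,M/\sqrt s\}. \tag{2.3}$$

**Theorem 2.2** (Necessary Condition)**.** *Suppose (2.3) holds and $\Pi_j=\Pi$ for all $j$. For every estimator $\hat\beta$ and every $\eta>0$,*

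$$\inf_{\mathcal D_0}P(\operatorname{supp}\hat\beta=S)\le\left(\frac{2\exp(2nd^2\eta^2/\sigma^2)}{p\,Q(\eta)}\right)^{1/2}.$$

*The same bound holds for $\inf_{\mathcal D_0}P(\|\hat\beta-\beta_0\|_\infty<d/2)$.*

Since $\mathcal Q$ has limited entropy, no choice of $\Pi$ can make $Q$ very small.

**Corollary 2.1** (Cube Root Barrier)**.** *There is $c>0$, depending only on $\sigma$ and $L$, with the following property. If (2.3) holds, $p\to\infty$ and $nd^2\le c(\log p)^3$, then both infima in Theorem 2.2 tend to zero, for every $\Pi$ and every estimator. In particular, this is the case if $p\ge\exp(n^a)$ for some $a>1/3$.*

## 3 GMM with Rank Instruments

### 3.1 Oracle property

Our procedures use a tuning sequence $\ell=\ell_n$.

**Assumption 3.1.** *$p\to\infty$, $\ell\ge\log p+(\log n)^2$, and $s^4\ell=o(n)$.*

For a set $T$, let $H_T$ be the projection onto the columns of $\mathbf X_T$. Let $\hat\beta(T)$ be the least squares coefficient and $\hat{\boldsymbol\epsilon}_T=(I-H_T)\mathbf y$ the residual. Call $T$ *eligible* if $1\le|T|\le s$, the matrix $\mathbf X_T$ has full column rank, and

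$$\min_{j\in T}|\hat\beta_j(T)|\ge d/2,\qquad\|\hat\beta(T)\|\le2M.$$

Let $R_{ij}$ be the rank of $X_{ij}$ within $\mathbf X_j$ divided by $n$, with ties broken by index. For a nonempty $B\subset T$ and $K\ge1$, let $V$ be the matrix whose columns are

$$\mathbf X_j\quad(j\in T\setminus B),\qquad \mathbf R_j^m\quad(j\in B,\ 0\le m<K).$$

The GMM statistic for these instruments is

$$J(T,B,K)=\hat{\boldsymbol\epsilon}_T^TV(V^TV)^{-}V^T\hat{\boldsymbol\epsilon}_T.$$

We *accept* an eligible $T$ if

$$J(T,B,K)\le8\sigma^2|B|(K+\ell)\quad\text{for all nonempty }B\subset T\text{ and all }K\le n. \tag{3.1}$$

Let $\hat S$ be an accepted set of largest cardinality, or the empty set if none is accepted. The procedure does not use the laws $\Pi_j$.

Let $a_K$ be a number such that, almost surely, every $q_j$ is within uniform distance $a_K$ of a polynomial of degree less than $K$.

**Theorem 3.1.** *Suppose Assumption 3.1 holds. Let $\delta>0$, let $K=K_n\le n$ be any sequence of positive integers, and put $\zeta=\sqrt{(K+\ell)/n}$. There is a constant $C$, depending only on $\sigma,M,L,\kappa,\delta$, such that:*

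*(i) $\hat S$ has the oracle property over $\mathcal D$ if $Q\big(C(\zeta/d+a_K)\big)\le(pn)^{-2s}$;*

*(ii) $\hat S$ has the oracle property over $\mathcal D_0$ if $Q\big(C(\zeta+a_K)/d\big)\le(ps)^{-1-\delta}$.*

The proof rests on the fact that ranks do not depend on scales. Given the latent sample, two choices of scales under which a wrong model is accepted must produce nearly the same fitted values, and so must be close to each other. Acceptance of a wrong model thus confines the scales to a small ball, whatever the design.

**Remark 3.1.** In Example 2.2, Jackson's theorem gives $a_K=O(K^{-\alpha})$ (DeVore and Lorentz (1993)). Suppose $\log p\ge(\log n)^2$, and take $\ell=2\log p$ and $K$ a large multiple of $s\log p$. By (2.2), part (i) applies whenever

$$nd^2\ge C(s\log p)^{2\alpha+1}.$$

For bounded $s$ this order is optimal, by Corollary 4.1 below. Taking $\alpha$ close to one shows that every exponent $a<1/3$ is attainable, so the exponent in Corollary 2.1 is sharp.

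### 3.2 Inconsistency with a fixed number of instruments

Let $\psi_0(t)=t$, and let $\psi_1,\dots,\psi_K$ be fixed functions that are Lipschitz on $[-L,L]$. Consider

$$G_n(\beta)=\sum_{j:\beta_j\ne0}\sum_{k=0}^K\Big[\frac1n\sum_{i=1}^n(y_i-X_i^T\beta)\psi_k(X_{ij})\Big]^2,$$

and let $G(\beta)$ be its population version given the scales. The case $K=1$, $\psi_1(t)=t^2$ is, up to weights, the criterion suggested in Remark 3.1 of Fan and Liao (2011) and developed in their 2014 paper.

**Assumption 3.2.** *The laws $\Pi_j=\Pi$ do not depend on $j$ or $n$. For some $q_0\in\mathcal Q$ in the support of $\Pi$, the functions $1,q_0,\psi_1\circ q_0,\dots,\psi_K\circ q_0$ are linearly independent.*

Linear independence is automatic when $\psi_k(t)=t^{k+1}$.

**Theorem 3.2** (Inconsistency of Focused GMM)**.** *Fix $s\ge4$ and $d$ satisfying (2.3). Suppose Assumption 3.2 holds and $p\to\infty$. There are designs in $\mathcal D_0$ for which the following hold with probability approaching one.*

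*(i) For some $j\notin S$ with $E\epsilon x_j\ge d/4$, and some $b\in[d/2,3d/2]$,*

$$G(be_j)\le C\big((\log p)/p\big)^{2/K}.$$

*(ii) Suppose also that $p/\log p\ge n^{K/2}$. Let $P_n$ be a concave nondecreasing penalty with $P_n(0)=0$ and $nP_n(d)\to\infty$. Then $G_n(\beta)+\sum_lP_n(|\beta_l|)$ is smaller at $be_j$ than at every $\beta$ with $\|\beta-\beta_0\|_\infty\le d/2$.*

So the global minimizer is inconsistent even after a neighborhood of zero is excluded. This does not contradict the theorems of Fan and Liao, which concern a local minimizer or assume a margin. It shows that genericity cannot supply that margin. When $p=\exp(n^a)$, the margin is exponentially small in these designs.

## 4 Rescaled Instruments and the Threshold

### 4.1 Definition

Polynomials need not be the best instruments for a general law of the scales. We now use randomly rescaled copies of the covariates, and ask whether they improve the fit.

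**Assumption 4.1.** *A probability measure $\Lambda$ on $\mathcal Q$ is known such that $\Pi_j\le e^\ell\Lambda$ for all $j$.*

If the $\Pi_j$ are equal and known, take $\Lambda$ to be their common value. If each is an unknown member of a known list of at most $e^\ell$ laws, take the average of the list.

The order statistics of $\mathbf U_j$ are unobserved, so we let them range over a confidence set. With $u_0=0$, put

$$\mathcal U=\Big\{u\in[0,1]^n:\ |n(u_b-u_a)-(b-a)|\le10\sqrt{\ell\max(b-a,\ell)}\ \text{ for }0\le a<b\le n\Big\}. \tag{4.1}$$

For $f\in\mathcal Q$ and $u\in\mathcal U$, let $F_j(f,u)$ be the column with $i$th entry $f(u_{nR_{ij}})$. For $B\subset T$ and $f=(f_j)_{j\in B}\in\mathcal Q^B$, define

$$Z(T,B,f)=\|\hat{\boldsymbol\epsilon}_T\|^2-\inf_{\|b\|\le M,\ u^j\in\mathcal U}\Big\|(I-H_T)\Big(\mathbf y-\sum_{j\in B}b_jF_j(f_j,u^j)\Big)\Big\|^2.$$

Given a constant $\lambda$, accept an eligible $T$ if

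$$\Lambda^{\otimes B}\{f:Z(T,B,f)>\lambda|B|\ell\}\le e^{-5|B|\ell}\quad\text{for all nonempty }B\subset T. \tag{4.2}$$

Let $\tilde S$ be an accepted set of largest cardinality.

### 4.2 Oracle property

**Theorem 4.1.** *Suppose Assumptions 3.1 and 4.1 hold. Let $\delta>0$ and $\eta_n=d^{-1}\sqrt{\ell/n}$. There are constants $\lambda=\lambda(\sigma,M,L)$ and $C=C(\sigma,M,L,\kappa,\delta)$ such that:*

*(i) $\tilde S$ has the oracle property over $\mathcal D$ if $\ell\ge s\log(pn)$ and $Q(C\eta_n)\le(pn)^{-2s}$;*

*(ii) $\tilde S$ has the oracle property over $\mathcal D_0$ if $Q(C\eta_n)\le(ps)^{-1-\delta}$.*

No approximation error appears, and the laws of the scales enter the conclusion only through $Q$. Combined with Theorem 2.2, this locates the threshold.

**Corollary 4.1** (The Threshold)**.** *Let $\Pi_j=\Pi$ be any law on $\mathcal Q$, possibly depending on $n$. Suppose (2.3) holds, $\log p\ge(\log n)^2$ and $s^4\log p=o(n)$. For each $\delta\in(0,1)$ there are constants $c,C>0$, not depending on $\Pi$, such that the oracle property over $\mathcal D_0$*

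$$\text{is attainable if}\quad d\cdot r(p^{1+\delta})\ge C\sqrt{\frac{\log p}{n}},$$

$$\text{and is not attainable if}\quad d\cdot r(p^{1-\delta})\le c\sqrt{\frac{\log p}{n}}.$$

**Remark 4.1.**

1. In Example 2.2 with a common baseline, the two radii have the same order. The condition $nd^2\gtrsim(\log p)^{2\alpha+1}$ is then necessary and sufficient, and $s$ may grow.
2. In Example 2.1 with $s$ and $d$ fixed, Theorem 4.1(ii) gives the oracle property over $\mathcal D_0$ for $p\le n^a$ with any $a<K/2$. Theorem 2.2 with $\eta=n^{-1/2}$ rules it out when $p/n^{K/2}\to\infty$. Marginals with finitely many free parameters therefore sustain only polynomial dimension.
3. When the scales are nonrandom and equal, $r\equiv0$ and selection is impossible, as Example 1.1 suggests.

## 5 Conclusion

The oracle can be matched without external instruments, however the unimportant covariates depend on the error, provided that their marginal distributions are generic. The strength of this identification is measured by the Wasserstein concentration of the marginals. It sustains at most about $\exp(n^{1/3})$ candidates, and reaching ultra high dimension requires a growing number of moment conditions per covariate.

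The results have limits. We assume that rescaling an unimportant covariate leaves $y$ and all ranks unchanged, which describes measurement and not every structural model. The finite sample theory covers linear models with bounded covariates. The lower bound uses heteroskedastic errors, as (1.1) permits. Finally, both procedures search over supports, so the threshold is a statistical one. The rank procedure runs in polynomial time for bounded $s$, and we make no computational claim beyond that.

## A Proofs for Section 2

In the appendices, $C$ and $c$ denote positive constants whose values may change between occurrences.

### A.1 Proof of Theorem 2.1

Fix $T\not\subset S$ and $j\in T\setminus S$. The scales are strictly increasing, so $\mathbf x_T$ generates the $\sigma$-field $\mathcal G$ of $(\mathbf x_{T\cap S},U_{T\setminus S})$, whatever their values.

There is at most one $\mathcal G$-measurable variable $m$, up to null sets, with $E[g(y,m)\mid\mathcal G]=0$. Indeed, two such variables $m,m'$ satisfy

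$$E\big[(g(y,m)-g(y,m'))\operatorname{sgn}(m-m')\big]=0.$$

The integrand has constant sign and vanishes only where $m=m'$. Thus $m$, if it exists, is determined by the design.

If some $\beta$ with support $T$ satisfies the restriction, then $\mathbf x^T\beta=m$. The scales for which this happens form a countable union of closed sets, and hence a measurable set. On that set, $q_j(U_j)$ lies in the span of $m$ and the $x_l$, $l\in T\setminus\{j\}$.

Condition on the other scales. The map $f\mapsto f(U_j)$ is linear and injective on $L^2[0,1]$, so $q_j$ is confined to a fixed subspace of dimension at most $|T|$. This has probability zero, and there are finitely many sets $T$. Q.E.D.

### A.2 Proof of Theorem 2.2

Let $c_s,\dots,c_p$ be functions on $[0,1]$ with mean zero and $|c_j|\le L$. Let $w=\pm\sigma$ with equal probabilities. Given $w$, let $U_s,\dots,U_p$ be independent with densities

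$$1+wd\,c_j(u)/\sigma^2. \tag{A.1}$$

By (2.3), these densities take values in $[1/2,3/2]$. Let $x_1,\dots,x_{s-1}$ be independent random signs, independent of everything else, and set $y=w+d\sum_{l<s}x_l$.

**Lemma A.1.** *Suppose $c_{j^*}\in\mathcal Q$ for some $j^*\ge s$. Put $x_{j^*}=c_{j^*}(U_{j^*})$, $S=\{1,\dots,s-1,j^*\}$ and $\beta_{0j}=d$ for $j\in S$. This is a design in $\mathcal D_0$. For $j\in N$, given the scales,*

$$E(y\mid U_j)=d\,c_j(U_j),\qquad E\epsilon x_j=d(1-d^2/\sigma^2)\langle c_j,q_j\rangle.$$

*Proof.* Averaging (A.1) over $w$ shows that $U_j$ is uniform, and Bayes' rule gives $E(w\mid U_j)=d\,c_j(U_j)$. Given $\mathbf x_S$, the error $\epsilon=w-dx_{j^*}$ therefore has mean zero. It takes two values at distance $2\sigma$, so Hoeffding's lemma yields Assumption 2.1(iii). Part (i) follows from (2.3).

For $f_j$ with mean zero we have $E[f_j(U_j)\mid w]=wd\langle f_j,c_j\rangle/\sigma^2$. By conditional independence, this gives the formula for $E\epsilon x_j$, and also

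$$E\Big(\sum_jf_j(U_j)\Big)^2\ge\sum_jE\operatorname{Var}(f_j(U_j)\mid w)=\sum_j\Big(\|f_j\|^2-\frac{d^2}{\sigma^2}\langle f_j,c_j\rangle^2\Big)\ge\frac34\sum_j\|f_j\|^2.$$

Since the signs are independent of the $U_j$, Assumptions 2.1(ii) and 2.2 follow. Q.E.D.

**Proof of Theorem 2.2.** Fix $\bar q\in\mathcal Q$ such that the ball $\mathcal B=\{q:\|q-\bar q\|\le\eta\}$ has mass $\pi=\Pi(\mathcal B)>0$.

For $j\ge s$, define $\mathbb P_j$ as follows. Draw $q_j$ from $\Pi$ conditioned on $\mathcal B$. Then use the design of Lemma A.1 with $j^*=j$, $c_j=q_j$ and $c_l=\bar q$ for $l\ne j$, drawing the other scales from $\Pi$. Thus $\mathbb P_j$ is a mixture of the sampling laws of designs in $\mathcal D_0$ that share one $\beta_0$. Under $\mathbb P_0$, draw all of $q_s,\dots,q_p$ from $\Pi$ and take every $c_l=\bar q$.

Regard these as laws of the scales and the $n$ copies of $(w,x_1,\dots,x_{s-1},U_s,\dots,U_p)$. The observed data are the same function of these variables under all the laws. The likelihood ratio is

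$$\mathcal L_j=\frac{d\mathbb P_j}{d\mathbb P_0}=\frac{1\{q_j\in\mathcal B\}}{\pi}\prod_{i=1}^n\frac{1+w_id\,q_j(U_{ij})/\sigma^2}{1+w_id\,\bar q(U_{ij})/\sigma^2}.$$

Under $\mathbb P_0$, given $q_j\in\mathcal B$ and the $w_i$, the factors of the product are independent. Each has second moment

$$1+\int_0^1\frac{d^2(q_j-\bar q)^2/\sigma^2}{1+w_id\,\bar q/\sigma^2}\le1+\frac{2d^2\eta^2}{\sigma^2}.$$

Hence $E_0\mathcal L_j^2\le\pi^{-1}\exp(2nd^2\eta^2/\sigma^2)$.

Let $\mathcal E_j$ be the event that the estimator succeeds when $j^*=j$. For either notion of success, these events are disjoint. With $p'=p-s+1\ge p/2$,

$$\frac1{p'}\sum_j\mathbb P_j(\mathcal E_j)\le\frac1{p'}E_0\max_j\mathcal L_j\le\frac1{p'}\Big(\sum_jE_0\mathcal L_j^2\Big)^{1/2}\le\Big(\frac{2\exp(2nd^2\eta^2/\sigma^2)}{p\pi}\Big)^{1/2}.$$

The infimum over $\mathcal D_0$ is at most the left side. Let $\pi$ approach $Q(\eta)$. Q.E.D.

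### A.3 Proof of Corollary 2.1

For $\eta\le 1$, the class $\mathcal Q$ is covered by $\exp(C_1/\eta)$ balls of radius $\eta$ centered in $\mathcal Q$, with $C_1=C_1(L)$. Hence $Q(\eta)\ge\exp(-C_1/\eta)$. Take $\eta=2C_1/\log p$, so that $Q(\eta)\ge p^{-1/2}$.

If $nd^2\le\sigma^2(\log p)^3/(32C_1^2)$, then $\exp(2nd^2\eta^2/\sigma^2)\le p^{1/4}$. The bound of Theorem 2.2 is then at most $\sqrt2\,p^{-1/8}$. Q.E.D.

## B Proofs for Section 3

### B.1 Preliminary results

Assumption 3.1 is in force in Sections B.1 and B.2, and $n$ is large. Thus $2\le\ell\le n$, $s^2\le n$ and $\max(p,n)\le e^\ell$. We may assume $d\le M$, since otherwise $\mathcal D$ is empty. Taking $a=0$ in (4.1) gives

$$\max_i|u_i-i/n|\le10\sqrt{\ell/n}\qquad(u\in\mathcal U). \tag{B.1}$$

**Lemma B.1.** *With probability at least $1-2e^{-\ell}$, the vector of order statistics of $\mathbf U_j$ lies in $\mathcal U$ for every $j\in N$.*

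*Proof.* For uniform order statistics, $U_{(b)}-U_{(a)}$ has the law of $U_{(m)}$ with $m=b-a$. Also, $U_{(m)}\le t$ exactly when a binomial count with parameters $(n,t)$ is at least $m$. The binomial Chernoff bounds therefore give

$$P(|nU_{(m)}-m|>x)\le2\exp\Big(-\frac{x^2}{2(m+x)}\Big).$$

For $x=10\sqrt{\ell\max(m,\ell)}$ we have $m+x\le11\max(m,\ell)$, so the right side is at most $2e^{-4\ell}$. There are at most $pn^2\le e^{3\ell}$ triples $(j,a,b)$. Q.E.D.

**Lemma B.2.** *(i) Uniformly over $\mathcal D$, with probability approaching one, $\lambda_{\min}(\mathbf X_S^T\mathbf X_S/n)\ge\kappa/2$.*

*(ii) Uniformly over $\mathcal D_0$, with probability approaching one, the following holds for all $|T|\le s$, all $\gamma$, and all $L_j$-Lipschitz functions $f_j$ with mean zero, where $B=T\setminus S$:*

$$\Big(\sum_{j\in B}\|f_j\|^2\Big)^{1/2}\le C\Big\|\mathbf X_{T\cap S}\gamma+\sum_{j\in B}f_j(\mathbf U_j)\Big\|_n+C\sqrt{\frac\ell n}\sum_{j\in B}L_j. \tag{B.2}$$

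*Proof.* We use the matrix Chernoff bound (Tropp (2012), Theorem 1.1). If $\Phi_1,\dots,\Phi_n\in\mathbb R^D$ are i.i.d., with $\|\Phi_i\|^2\le A$ and $\lambda_{\min}(E\Phi_i\Phi_i^T)\ge\kappa$, then

$$P\Big(\lambda_{\min}\Big(\frac1n\sum_i\Phi_i\Phi_i^T\Big)<\frac\kappa2\Big)\le De^{-\kappa n/(8A)}.$$

Part (i) is the case $\Phi=\mathbf x_S$ and $A=sL^2$.

For (ii), divide $[0,1]$ into $m=\lceil\sqrt{n/\ell}\,\rceil$ equal bins. Let $\varphi_1,\dots,\varphi_{m-1}$ be an orthonormal basis of the step functions with mean zero on these bins, so that $\sum_h\varphi_h^2=m-1$. Let $\Phi$ list $\mathbf x_{T\cap S}$ and all $\varphi_h(U_j)$, $j\in B$. By Assumption 2.2, the bound applies with $A=s(L^2+m)$ and $D\le sm$.

The exponent $\kappa n/(8A)$ is of order $\sqrt{n\ell}/s$, which dominates $s\ell$ because $s^4\ell=o(n)$. A union bound over at most $(p+1)^s$ sets shows that all these empirical eigenvalues are at least $\kappa/2$, with probability approaching one.

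On this event, (B.2) holds for step functions with mean zero, with $C=\sqrt{2/\kappa}$ and without the last term. Replacing $f_j$ by its bin averages changes it by at most $L_j/m$ uniformly, which proves (B.2). Q.E.D.

Let $\Omega$ be the intersection of the events in Lemmas B.1 and B.2(i). Let $\Omega_0$ be its intersection with the event in Lemma B.2(ii). Both depend only on the latent sample.

Given $\mathbf X_S$, the errors are independent, so for every $v\in\mathbb R^n$,

$$E(e^{\langle v,\boldsymbol\epsilon\rangle}\mid\mathbf X_S)\le e^{\sigma^2\|v\|^2/2}. \tag{B.3}$$

The following consequence is standard; see Hsu, Kakade and Zhang (2012).

**Lemma B.3.** *If the matrix $A$ is a function of $\mathbf X_S$, with operator norm at most one and rank at most $m$, then $P(\|A\boldsymbol\epsilon\|^2>4\sigma^2x)\le2^{m/2}e^{-x}$.*

*Proof.* Let $z$ be an independent standard normal vector. By (B.3),

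$$Ee^{\|A\boldsymbol\epsilon\|^2/(4\sigma^2)}=Ee^{\langle z,A\boldsymbol\epsilon\rangle/(\sqrt2\sigma)}\le Ee^{\|A^Tz\|^2/4}\le2^{m/2}.$$

Apply Markov's inequality. Q.E.D.

The next lemma contains the argument common to both procedures. Consider any rule that accepts or rejects each eligible $T$ on the basis of $(\mathbf y,\mathbf X_T)$, and selects a largest accepted set.

**Lemma B.4.** *Let $\zeta\ge\sqrt{\ell/n}$ and $a,\tau\ge0$. Suppose that:*

*(a) The probability that $S$ is eligible but rejected tends to zero, uniformly over $\mathcal D$.*

*(b) The following holds for every latent sample in $\Omega$, every $T$, every $B\subset T\setminus S$ with $k=|B|\ge1$, and all values of the scales outside $B$. Let $\mu=\bigotimes_{j\in B}\Pi_j$. Write $\beta(q)$ and $\hat{\mathbf y}(q)$ for the coefficient and fitted vector of $T$ when the scales in $B$ equal $q$. If $T$ is accepted throughout a measurable set $\mathcal A$ with $\mu(\mathcal A)>\tau^k$, then there is $q\in\mathcal A$ such that*

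$$\|\hat{\mathbf y}(q)-\hat{\mathbf y}(q')\|_n\le\sqrt k\,\zeta+a\big(\|\beta_B(q)\|_1+\|\beta_B(q')\|_1\big) \tag{B.4}$$

*for all $q'$ in a subset of $\mathcal A$ of measure at least $\mu(\mathcal A)/2$.*

*Then, for a sufficiently large $C_*=C_*(\sigma,M,L,\kappa,\delta)$, the rule has the oracle property*

*(i) over $\mathcal D$, if $\tau\le4(pn)^{-2s}$ and $Q(C_*(\zeta/d+a))\le(pn)^{-2s}$;*

*(ii) over $\mathcal D_0$, if $ps\tau\to0$ and $Q(C_*(\zeta+a)/d)\le(ps)^{-1-\delta}$.*

*Proof.* **The true model.** Since $Q(\sqrt2)=1$, either hypothesis forces $d\ge C_*\sqrt{\ell/(2n)}$. On the event of Lemma B.2(i), each $\hat\beta_j(S)-\beta_{0j}$ has the form $\langle v,\boldsymbol\epsilon\rangle$ with $\|v\|^2\le2/(\kappa n)$. By (B.3), except with probability $2se^{-2\ell}$,

$$\max_{j\in S}|\hat\beta_j(S)-\beta_{0j}|\le\sigma\sqrt{8\ell/(\kappa n)}.$$

For large $C_*$ this is at most $d/2$. Moreover, $s\ell=o(n)$ gives $\|\hat\beta(S)\|\le2M$. Hence $S$ is eligible, and by (a) accepted, with probability approaching one. It remains to exclude the sets $T\ne S$ with $|T|\ge|S|$. Each of them meets $N$.

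**Part (i).** Fix a latent sample in $\Omega$, such a set $T$, an index $j\in T\setminus S$, and all scales except $q_j$. Take $B=\{j\}$. Cover $[-2M,2M]^T$ by at most $(4Mn+1)^s$ cubes of side $1/n$. Let $\mathcal A$ be the set of $q$ for which $T$ is accepted and $\beta(q)$ lies in one given cube.

For $q,q'\in\mathcal A$ put $b=\max(|\beta_j(q)|,|\beta_j(q')|)\ge d/2$. The two coefficient vectors differ by at most $1/n$ in each coordinate, and all covariates are bounded by $L$. Therefore

$$\|\hat{\mathbf y}(q)-\hat{\mathbf y}(q')\|_n\ge b\,\|(q-q')(\mathbf U_j)\|_n-sL/n.$$

Consider the step function equal to $(q-q')(U_{(i)j})$ on $((i-1)/n,i/n]$. Its norm is $\|(q-q')(\mathbf U_j)\|_n$, and by (B.1) it is uniformly within $22L\sqrt{\ell/n}$ of $q-q'$. So (B.4) implies

$$\|q-q'\|\le\frac{2(\zeta+sL/n)}d+2a+22L\sqrt{\frac\ell n}\le C_*\Big(\frac\zeta d+a\Big).$$

By (b),

$$\mu(\mathcal A)\le\tau+2Q(C_*(\zeta/d+a))\le6(pn)^{-2s}.$$

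Sum over the cubes, integrate over the other scales, and sum over at most $(p+1)^s$ sets $T$. The total is at most $6(C/(pn))^s\to0$.

**Part (ii).** Fix a latent sample in $\Omega_0$ and such a set $T$. Take $B=T\setminus S$, and let $\mathcal A$ be the set of all $q$ for which $T$ is accepted. For $q,q'\in\mathcal A$ write $\beta=\beta(q)$, $\beta'=\beta(q')$ and $f_j=\beta_jq_j-\beta_j'q_j'$. Since $\langle q_j,q_j'\rangle\ge0$,

$$\|f_j\|^2\ge2|\beta_j\beta_j'|\big(1-\langle q_j,q_j'\rangle\big)\ge\frac{d^2}4\|q_j-q_j'\|^2.$$

Also $\|\beta_B\|_1+\|\beta_B'\|_1\le4M\sqrt k$, so the Lipschitz constants of the $f_j$ sum to at most $4ML\sqrt k$. Apply (B.2) to $\hat{\mathbf y}(q)-\hat{\mathbf y}(q')$. Then (B.4) implies

$$\sum_{j\in B}\|q_j-q_j'\|^2\le C_1k(\zeta+a)^2/d^2. \tag{B.5}$$

Let $\omega=\delta/(2+2\delta)$ and $C_*\ge\sqrt{C_1/\omega}$. Under (B.5), at least $(1-\omega)k$ indices satisfy $\|q_j-q_j'\|\le C_*(\zeta+a)/d$. There are at most $2^k$ choices for these indices, and the scales are independent. Since $(1+\delta)(1-\omega)=1+\delta/2$, condition (b) gives

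$$\mu(\mathcal A)\le\tau^k+2^{k+1}(ps)^{-(1+\delta/2)k}.$$

If $|T|\ge|S|$ and $|T\setminus S|=k$, then $|S\setminus T|\le k$. There are at most $p^k(s+1)^k\le(2ps)^k$ such sets. The conditional probability that any set $T\ne S$ with $|T|\ge|S|$ is accepted is thus at most

$$\sum_{k\ge1}\Big[(2ps\tau)^k+2\big(4(ps)^{-\delta/2}\big)^k\Big]\to0.$$

Q.E.D.

### B.2 Proof of Theorem 3.1

We verify the conditions of Lemma B.4. Let $H_V$ be the projection onto the columns of $V$, so that $J(T,B,K)=\|H_V\hat{\boldsymbol\epsilon}_T\|^2$.

**Condition (a).** For $T=S$ and $|B|=k$, we have $J=\|H_V(I-H_S)\boldsymbol\epsilon\|^2$. The matrix $H_V(I-H_S)$ is a function of $\mathbf X_S$ and has norm at most one. Its rank is at most $kK$, because $I-H_S$ annihilates the columns $\mathbf X_j$ of $V$. By Lemma B.3,

$$P\big(J>8\sigma^2k(K+\ell)\big)\le e^{-kK-2k\ell}.$$

The sum over $K$ and $B$ is at most $\sum_{k\ge1}(se^{-2\ell})^k\to0$.

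**Condition (b).** Take the value of $K$ in the theorem. Discard the null set of scales for which the bound $a_K$ fails. The matrix $V$ does not depend on the scales in $B$.

For $q,q'\in\mathcal A$, the vector $\Delta=\hat{\mathbf y}(q)-\hat{\mathbf y}(q')$ is the difference of two residual vectors that satisfy (3.1). Hence

$$\|H_V\Delta\|_n\le2\sigma\sqrt{8k(K+\ell)/n}.$$

By (B.1), each of $q_j(\mathbf U_j)$ and $q_j'(\mathbf U_j)$, $j\in B$, is within uniform distance $a_K+10L\sqrt{\ell/n}$ of a polynomial in $\mathbf R_j$ of degree less than $K$. Therefore

$$\|(I-H_V)\Delta\|_n\le a_K\big(\|\beta_B(q)\|_1+\|\beta_B(q')\|_1\big)+40ML\sqrt{k\ell/n}.$$

Thus (B.4) holds for all pairs in $\mathcal A$, with $a=a_K$ and with $\zeta$ replaced by a constant multiple of $\sqrt{(K+\ell)/n}$. Apply Lemma B.4 with $\tau=0$. Q.E.D.

### B.3 Proof of Theorem 3.2

**Part (i).** For $q\in\mathcal Q$ and $1\le k\le K$, let $h_k(q)$ be the residual of $\psi_k\circ q$ after projection onto the span of $1$ and $q$. It is a bounded function, and it depends continuously on $q$ in $L^2$. Choose $t>0$ so small that

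$$c_\theta=q_0+\sum_{k=1}^K\theta_kh_k(q_0)$$

is uniformly within $1/4$ of $q_0$ for all $\theta\in\Theta=[-t,t]^K$. Use the design of Lemma A.1 with $j^*=s$, $c_s=q_0$ and $c_j=c_\theta$ for $j>s$. The value of $\theta$ is chosen below.

Suppose $x_j$, $j>s$, has a scale $q$ with $\|q-q_0\|\le1/4$. Then $b=d\langle c_\theta,q\rangle$ lies in $[d/2,3d/2]$, and $E\epsilon x_j\ge d/4$ by Lemma A.1. The function $dc_\theta-bq$ is orthogonal to $1$ and $q$. Hence $E(y-bx_j)x_j=0$, and for $k\ge1$,

$$E(y-bx_j)\psi_k(x_j)=\langle dc_\theta-bq,h_k(q)\rangle=d\,\big(v(q)+\Gamma(q)\theta\big)_k,$$

where $v_k(q)=\langle q_0,h_k(q)\rangle$ and $\Gamma_{kl}(q)=\langle h_k(q),h_l(q_0)\rangle$.

We have $v(q_0)=0$, and $\Gamma(q_0)$ is positive definite by Assumption 3.2. So there is a neighborhood $\mathcal N$ of $q_0$, of radius at most $1/4$, on which $\Gamma(q)$ is bounded and invertible and $\theta(q)=-\Gamma(q)^{-1}v(q)$ lies in $\Theta$. For $q\in\mathcal N$,

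$$G(be_j)\le C\|\theta-\theta(q)\|^2.$$

Divide $\Theta$ into $m^K$ equal cubes, where $m=\lceil(p/\log p)^{1/K}\rceil$. Since $\Pi(\mathcal N)>0$, one of the cubes satisfies

$$\Pi\{q\in\mathcal N:\theta(q)\text{ lies in the cube}\}\ge\Pi(\mathcal N)m^{-K}\ge c(\log p)/p.$$

Let $\theta$ be its center. With probability approaching one, at least one of the $p-s$ independent scales belongs to this set. For the first such $j$ we get $G(be_j)\le Cm^{-2}$, which proves (i).

**Part (ii).** The pair $(j,b)$ is a function of the scales. Given the scales, the sample moments in $G_n(be_j)$ are averages of bounded i.i.d. variables. Hence

$$G_n(be_j)\le2G(be_j)+O_p(1/n)=O_p(1/n).$$

By concavity, $P_n(b)\le\frac32P_n(d)$. Every $\beta$ with $\|\beta-\beta_0\|_\infty\le d/2$ has penalty at least $4P_n(d/2)\ge2P_n(d)$. The claim follows because $nP_n(d)\to\infty$. Q.E.D.

## C Proofs for Section 4

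### C.1 Proof of Theorem 4.1

Let $\bar u=(i/n)_{i\le n}\in\mathcal U$. By (B.1), $\|u-\bar u\|\le10\sqrt\ell$ for all $u\in\mathcal U$. Write $N(x)$ for the number of Euclidean balls of radius $x$ needed to cover $\mathcal U$.

**Lemma C.1.** $\int_0^\infty\sqrt{\log N(x)}\,dx\le C\ell$.

*Proof.* Let $m\ge\ell$ be an integer and $h=10\sqrt{m\ell}/n$. For $u\in\mathcal U$, the vector $v=u-\bar u$, with $v_0=0$, satisfies $|v_b-v_a|\le h$ whenever $|b-a|\le m$.

Encode $u$ by the integers $\lfloor v_{tm}/h\rfloor$, $0\le t\le n/m$. The first is zero and consecutive ones differ by at most one, so there are at most $3^{n/m}$ codes. Two vectors with the same code differ by at most $3h$ in each coordinate, and hence by at most $30\sqrt{m\ell/n}$ in norm.

For $x\ge x_0=60\ell/\sqrt n$, the choice $m=\lfloor nx^2/(900\ell)\rfloor$ gives $\log N(x)\le C\ell/x^2$. For $x<x_0$, covering each ball of radius $x_0$ by smaller balls gives

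$$\log N(x)\le C\ell/x_0^2+n\log(3x_0/x).$$

Finally, $N(x)=1$ for $x\ge10\sqrt\ell$. The integral is therefore at most $C(\sqrt\ell+\sqrt n\,x_0+\sqrt\ell\log n)$. This is at most $C\ell$, since $\log n\le\sqrt\ell$. Q.E.D.

We again verify the conditions of Lemma B.4.

**Condition (a).** Fix $B\subset S$ with $|B|=k$ and $f\in\mathcal Q^B$, and condition on $\mathbf X_S$. Put $H^\perp=I-H_S$ and

$$v_0=H^\perp\sum_{j\in B}b_jF_j(f_j,\bar u),\qquad v_1=H^\perp\sum_{j\in B}b_j\big(F_j(f_j,u^j)-F_j(f_j,\bar u)\big).$$

Then $Z(S,B,f)$ is the supremum over $b$ and the $u^j$ of

$$2\langle\boldsymbol\epsilon,v_0+v_1\rangle-\|v_0+v_1\|^2\le\Big(2\langle\boldsymbol\epsilon,v_0\rangle-\tfrac12\|v_0\|^2\Big)+\|v_1\|^2+2\langle\boldsymbol\epsilon,v_1\rangle.$$

We bound the three terms in turn.

The vector $v_0$ ranges within a fixed subspace of dimension at most $k$. If $H'$ projects onto that subspace, the first term is at most $2\|H'\boldsymbol\epsilon\|^2$. By Lemma B.3, this is at most $72\sigma^2k\ell$ except with probability $e^{-8k\ell}$.

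Since $\|b\|_1\le M\sqrt k$, the second term is at most $100M^2L^2k\ell$.

The third term is at most $2M\sqrt k\max_{j\in B}\sup_{u\in\mathcal U}|D_j(u)|$, where

$$D_j(u)=\big\langle\boldsymbol\epsilon,H^\perp\big(F_j(f_j,u)-F_j(f_j,\bar u)\big)\big\rangle.$$

By (B.3), the increment $D_j(u)-D_j(u')$ is sub-Gaussian with parameter $\sigma L\|u-u'\|$, and $D_j(\bar u)=0$. For such a process, Dudley's inequality (Vershynin (2018), Theorem 8.1.6) states that, with probability at least $1-2e^{-t^2}$,

$$\sup_{u\in\mathcal U}|D_j(u)|\le C\sigma L\Big(\int_0^\infty\sqrt{\log N(x)}\,dx+t\operatorname{diam}\mathcal U\Big).$$

With $t^2=8k\ell$, Lemma C.1 bounds the right side by $C\sqrt k\,\ell$. So the third term is at most $Ck\ell$ except with probability $2ke^{-8k\ell}$.

Altogether, for a suitable $\lambda=\lambda(\sigma,M,L)\ge1$,

$$P\big(Z(S,B,f)>\lambda k\ell\big)\le(2k+1)e^{-8k\ell}\le e^{-7k\ell}.$$

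Integrate over $f$ and apply Markov's inequality. The inequality in (4.2) fails at $B$ with probability at most $e^{-2k\ell}$. The sum over $B$ is at most $\sum_{k\ge1}(se^{-2\ell})^k\to0$.

**Condition (b).** Write $Z_q(f)$ for $Z(T,B,f)$ when the scales in $B$ equal $q$. Take $q,q'\in\mathcal A$, with fitted vectors $\hat{\mathbf y}$ and $\hat{\mathbf y}'$.

On $\Omega$, the vector $u^j$ of order statistics of $\mathbf U_j$ belongs to $\mathcal U$. The ranks are the same under $q$ and $q'$, so $F_j(q_j',u^j)=q_j'(\mathbf U_j)$. Also $\|\beta_B(q')/2\|\le M$. Hence the midpoint $\bar{\mathbf y}=(\hat{\mathbf y}+\hat{\mathbf y}')/2$ is one of the fits available in the definition of $Z_q(q')$. By symmetry, it is also available in $Z_{q'}(q)$. The parallelogram law gives

$$Z_q(q')+Z_{q'}(q)\ge\|\mathbf y-\hat{\mathbf y}\|^2+\|\mathbf y-\hat{\mathbf y}'\|^2-2\|\mathbf y-\bar{\mathbf y}\|^2=\tfrac12\|\hat{\mathbf y}-\hat{\mathbf y}'\|^2. \tag{C.1}$$

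By Assumption 4.1, $\mu\le e^{k\ell}\Lambda^{\otimes B}$. Thus (4.2) implies, for each $q\in\mathcal A$,

$$\mu\{q':Z_q(q')>\lambda k\ell\}\le e^{-4k\ell}.$$

Put $\tau=4e^{-4\ell}$ and suppose $\mu(\mathcal A)>\tau^k$. Draw $q$ and $q'$ independently from $\mu$ conditioned on $\mathcal A$. Each of $Z_q(q')$ and $Z_{q'}(q)$ exceeds $\lambda k\ell$ with probability at most $1/4$. By (C.1), with probability at least $1/2$,

$$\|\hat{\mathbf y}-\hat{\mathbf y}'\|_n\le2\sqrt{\lambda k\ell/n}.$$

Fubini's theorem now supplies the element $q$ required in (b), with $\zeta=2\sqrt{\lambda\ell/n}$ and $a=0$.

Finally, $ps\tau\le4e^{-2\ell}\to0$, and $\tau\le4(pn)^{-2s}$ when $\ell\ge s\log(pn)$. Both parts of the theorem follow from Lemma B.4. Q.E.D.

### C.2 Proof of Corollary 4.1

For the first assertion, take $\Lambda=\Pi$ and $\ell=2\log p$. Let $C_1$ be the constant of Theorem 4.1 for $\delta/2$. If $C>\sqrt2\,C_1$, then $C_1\eta_n<r(p^{1+\delta})$, and so $Q(C_1\eta_n)<p^{-1-\delta}$. Since $\log s\le\log n=o(\log p)$, this is at most $(ps)^{-1-\delta/2}$ for large $n$. Theorem 4.1(ii) applies.

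For the second, take $c<\sigma\sqrt\delta/2$ and $\eta=\frac{\sigma}{2d}\sqrt{\delta(\log p)/n}$. Then $\eta>r(p^{1-\delta})$, so $Q(\eta)\ge p^{\delta-1}$. Also $\exp(2nd^2\eta^2/\sigma^2)=p^{\delta/2}$. The bound of Theorem 2.2 is at most $\sqrt2\,p^{-\delta/4}\to0$. Q.E.D.
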